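\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\fopt}{f^{\mathrm{opt}}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Mismatch Hierarchy Whose Cost Is Set by the Index of the Lagrangian,
for Well-Conditioned Problems of Bounded Treewidth}
\author{Claude}
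\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-ordered moment hierarchy solves large non-convex problems by raising the relaxation order at a few places chosen by a heuristic. We bound the number of places that are needed and give a rule that finds them. The setting is Hermitian quadratic optimization, relaxed with real sums of squares, on a tree of cliques of bounded size and overlap. Each clique carries a ball constraint and an equality with nonzero right-hand side. We assume bounded data and a global minimizer that is nondegenerate and stable under perturbation of the constraints, all measured by one number $\kappa$. Let $\iota$ count the eigenvalues of the Lagrangian that lie below $1/\kappa$, relative to a Laplacian of the cliques. We prove that raising orders according to \emph{accumulated} mismatch yields the exact global minimizer after $1+O(\iota)$ semidefinite programs, each larger than the Shor relaxation by $O(\iota)$. The constants, which are not explicit, depend on $\kappa$ and not on the number of variables. If the active gradients are independent, any choice of orders that is exact with margin $1/\kappa$ must raise $\Omega(\iota)$ cliques. We describe when optimal power flow fits this setting.
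\end{abstract}

\noindent\textbf{Key words.} Lasserre hierarchy, multi-ordered relaxation, adaptive algorithm, Morse index, sparse semidefinite programming, optimal power flow.

\section{Introduction}
Minimizing a Hermitian form under Hermitian quadratic constraints is a basic task in electric power systems~\cite{LL} and in signal processing~\cite{BBS}. It is NP-hard even on a tree network~\cite{LGV}. The first order of the moment hierarchy~\cite{Las}, which is the Shor relaxation, scales to large networks but often leaves a gap. Higher orders close the gap, but they are too expensive to impose everywhere, even in the sparse form of~\cite{WKKM}.

Molzahn and Hiskens~\cite{MH} raised the order only where the relaxed solution is far from a physical one. Josz and Molzahn~\cite{JM} developed this idea into the multi-ordered hierarchy and its adaptive version, the mismatch hierarchy. In the experiments of~\cite{JM18}, problems with up to about 14,500 constraints were solved by raising the order at no more than 176 of them. The convergence proof in~\cite{JM} does not account for this, because it relies on a safeguard that eventually raises every order. Two questions remain. How many places need a high order? Can they be found without paying for many others?

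We answer both for well-conditioned problems of bounded treewidth. The starting point is the familiar fact that the Shor relaxation is exact if the matrix of the Lagrangian at a minimizer is positive semidefinite (see~\cite{LL} for power flow). We show that the additional cost of exactness is governed by the number of eigenvalues of this matrix that are negative or nearly so. The contributions are the following. All of them assume that each clique carries a ball constraint and an equality with nonzero right-hand side.
\begin{enumerate}
\item A lower bound (Proposition~\ref{prop:lower}). If the active gradients are independent, the high-order cliques of an exact relaxation contain at least as many variables as the Lagrangian has negative eigenvalues. The same holds with a margin.
\item An adaptive rule with no safeguard and no parameter (Section~\ref{sec:rule}). For cliques of bounded size and overlap, its cost is within a fixed factor of that of any certificate with a positive margin (Theorem~\ref{th:compete}). The factor depends on the local data and on the margin, degree and coefficients of the certificate. No tree structure is needed.
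\item The main result (Theorem~\ref{th:main}). On a $\kappa$-conditioned problem (Definition~\ref{def:cond}), the rule finds the global minimizer at additional cost $O(\iota)$, where $\iota$ is the eigenvalue count with margin $1/\kappa$. This matches the lower bound with the same margin. The margin cannot be removed from the count (Example~\ref{ex:chain}).
\end{enumerate}
We use real sums of squares. The Hermitian squares of~\cite{JM} are covered when all moduli are fixed (Corollary~\ref{cor:complex}). Semidefinite programs are assumed to be solved exactly.

Earlier theory mostly concerns a single order for the whole problem. Nie~\cite{Nie} proved finite convergence under the classical optimality conditions, and Huang~\cite{Hua} bounded the order at which it occurs. Sharp worst-case rates are announced in~\cite{Blo}. For sparse hierarchies, rates are given in~\cite{KMR} and tightness is characterized in~\cite{NQTZ}, while~\cite{KKA} derives exactness at order one from local subproblems. Selective strengthening has been proposed in several settings~\cite{Son,MMM,CLMP,Flo}. We know of no earlier bound on the number of high-order cliques that is independent of the size of the network, and of no guarantee comparing an adaptive choice of orders with the best one. Our model for such a guarantee is the theory of adaptive finite elements~\cite{Dor,Ste}.

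Section~\ref{sec:motivation} defines the relaxations and presents two obstacles. Section~\ref{sec:main} introduces the rule and proves the main result. Section~\ref{sec:opf} treats optimal power flow and Section~\ref{sec:conclusion} concludes. Three technical lemmas are proved in the appendices.

\section{Motivation}
\label{sec:motivation}
We write $\ii$ for the imaginary unit, $(\cdot)^H$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean norm and $\D$ for the closed unit disc. A Hermitian matrix $M$ is identified with the form $M(z):=z^HMz$. Given Hermitian matrices $H_i$ and real numbers $h_i$, consider the feasible problem
\begin{equation}
\label{eq:qcqp}
\boxed{\;\fopt:=\min_{z\in\C^n}\ f(z):=z^HH_0z\quad\text{s.t.}\quad
g_i(z):=h_i-z^HH_iz\ \begin{cases}\geqslant0,&i\in\mathcal I,\\ =0,&i\in\mathcal E.\end{cases}}
\end{equation}

\subsection{Multi-Ordered Relaxation}
Fix sets $C_1,\dots,C_p$, called \emph{cliques}, that cover $\{1,\dots,n\}$ and such that $H_0$ is a sum of Hermitian matrices supported on cliques. Divide the constraints into groups $J_1,\dots,J_p$, where those in $J_l$ involve only $z_{C_l}$. A constraint may be repeated so as to appear in several groups. We assume throughout that
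\begin{equation}
\label{eq:standing}
\text{each $J_l$ contains}\quad 1-\|z_{C_l}\|^2\geqslant0\quad\text{and an equality}\quad a_l(z):=1-z^HA_lz=0 .
\end{equation}
The ball constraint can be added to any bounded problem after scaling. We call $a_l$ the \emph{anchor} of the clique. Any equality with $h_i\neq0$ can serve as an anchor.

The problem is \emph{$\kappa$-bounded} if $|C_l|,|J_l|\leqslant\kappa$, each variable lies in at most $\kappa$ cliques, and the numbers $h_i$ and the entries of $H_0$ and of all $H_i$ have modulus at most $\kappa$. A clique then meets at most $\kappa^2$ cliques. A \emph{clique tree} is a tree on $\{1,\dots,p\}$ in which adjacent cliques intersect and the cliques containing any given variable form a subtree.

A monomial $\bar z^\alpha z^\beta$ with $|\alpha|=|\beta|=k$ is invariant under $z\mapsto e^{\ii\theta}z$, and we say that it has \emph{order} $k$. Let $\mathcal P_k(C)$ be the space of real-valued combinations of invariant monomials of order at most $k$ in $z_C$, and let $\mathcal P(C):=\bigcup_k\mathcal P_k(C)$. Let $\Sigma_k(C)$ consist of the elements of $\mathcal P_k(C)$ that are sums of squares of real polynomials in $\Re z_C,\Im z_C$. Set
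\[
Q_l(k):=\Sigma_k(C_l)+\sum_{i\in J_l\cap\mathcal I}\Sigma_{k-1}(C_l)\,g_i+\sum_{i\in J_l\cap\mathcal E}\mathcal P_{k-1}(C_l)\,g_i .
\]
The polynomials multiplying $1$ and the $g_i$ are called \emph{multipliers}. The relaxation of multi-order $d=(d_1,\dots,d_p)$, where $d_l\geqslant1$, is
\begin{equation}
\label{eq:relax}
\boxed{\;\rho(d):=\min_L\ L(f)\quad\text{s.t.}\quad L(1)=1,\quad L\geqslant0\text{ on }Q_l(d_l),\quad l=1,\dots,p.\;}
\end{equation}
Here $L$ is a linear functional on $\sum_l\mathcal P_{d_l}(C_l)$, extended by $\C$-linearity. This is the real, phase-invariant form of the multi-ordered relaxation of~\cite{JM}, with cliques fixed in advance and one order per clique. We have $\rho(d)\leqslant\fopt$. The minimum is attained because the ball constraints bound all moments by $1$ (see the proof of Lemma~\ref{lem:dirac}). On a clique tree, $d=(1,\dots,1)$ gives the Shor relaxation.

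A clique is \emph{lifted} if $d_l\geqslant2$. We measure the size added to the first-order relaxation by the number of entries of the moment matrices of the lifted cliques:
\[
\cost(d):=\sum_{l:\,d_l\geqslant2}w_l(d_l),\qquad w_l(k):=\binom{2|C_l|+k}{k}^2 .
\]

\subsection{Negative Eigenvalues Force High Orders}
Let $z^*$ be a global minimizer. The anchors imply that $z^*_{C_l}\neq0$. Define the Hermitian forms
\[
\Delta_l(z):=\min_{c\in\C}\|z_{C_l}-c\,z^*_{C_l}\|^2,\qquad \Delta:=\sum_{l=1}^p\Delta_l .
\]
When $z^*$ is a constant vector, $\Delta$ is a weighted graph Laplacian.

Suppose that $z^*$ has Lagrange multipliers $\lambda$. This means that $\lambda_i\geqslant0$ and $\lambda_ig_i(z^*)=0$ for $i\in\mathcal I$, and that $S:=H_0+\sum_i\lambda_iH_i$ satisfies $Sz^*=0$. Then
\begin{equation}
\label{eq:lagr}
f-\fopt=S+\sum_i\lambda_ig_i .
\end{equation}
For $\tau\geqslant0$, the \emph{index of the Lagrangian with margin $\tau$} is
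\[
\iota(\tau):=\text{the number of negative eigenvalues of }S-\tau\Delta .
\]
A multi-order is \emph{exact with margin $\tau$} if $L(f-\tau\Delta)\geqslant\fopt$ for every $L$ feasible for~\eqref{eq:relax}. Margin $0$ means that $\rho(d)=\fopt$.

\begin{proposition}
\label{prop:lower}
Assume that the distinct constraints active at $z^*$ have linearly independent gradients. If $d$ is exact with margin $\tau$, then its lifted cliques contain at least $\iota(\tau)$ variables in total.
\end{proposition}
\begin{proof}
Otherwise there is a vector $v$ that vanishes on all lifted cliques and satisfies $(S-\tau\Delta)(v)<0$. For small $\varepsilon>0$, the implicit function theorem gives $z=z^*+O(\varepsilon^2)$ such that $g_i(z)=\varepsilon^2v^HH_iv$ for every active constraint. Let $L$ be the average of the evaluations at $z+\varepsilon v$ and $z-\varepsilon v$. Then $L(g_i)$ is zero for active constraints and positive for the others, which suffices at order one. On a lifted clique, $L$ is the evaluation at $z_{C_l}$, and this point satisfies the constraints in $J_l$. So $L$ is feasible. Since $(S-\tau\Delta)z^*=0$, identity~\eqref{eq:lagr} gives
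\[
L(f-\tau\Delta)-\fopt=\varepsilon^2(S-\tau\Delta)(v)+O(\varepsilon^4)<0 ,
\]
a contradiction.
\end{proof}

\subsection{The Largest Mismatch Can Mislead}
An algorithm knows neither $z^*$ nor $S$. What it sees are the matrices $Y_l:=L(z_{C_l}z_{C_l}^H)$. We define the \emph{mismatch} of a clique as
\[
\eta_l:=\Tr Y_l-\lambda_{\max}(Y_l)\in[0,1].
\]
Let $u_l$ be a leading eigenvector of $Y_l$ with $\|u_l\|^2=\lambda_{\max}(Y_l)$. Then $Y_l-u_lu_l^H$ is positive semidefinite with trace $\eta_l$. Thus $\eta_l$ controls the quantities $|L(g_i)-g_i(u_l)|$, which are the clique-wise versions of the mismatches in~\cite{MH,JM}. The variational characterization of $\lambda_{\max}$ gives
\begin{equation}
\label{eq:eff}
\eta_l\leqslant L(\Delta_l).
\end{equation}
Always raising the order at the largest mismatch can fail, since a clique may inherit its mismatch from another one.

\begin{example}
Minimize $-|z_2|^2$ with $C_1=\{1,2,3\}$ and $C_2=\{1,2,4\}$. Both groups contain the ball constraint and $|z_1|^2=1/2$. In addition, $J_1$ contains $z_3\bar z_1=0$ and $|z_2-z_3|^2=0$, while $J_2$ contains $|z_4-2z_2|^2=0$ and $|z_2|^2\leqslant1/20$. Here $\fopt=0$. The multi-order $(2,1)$ is exact because it forces $L(|z_3|^2)=0$.

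If $d_1=1$, the value is $-1/20$ for every $d_2$. It is attained by averaging the two points with $z_1=1/\sqrt2$ and $z_2=z_3=z_4/2=\pm1/\sqrt{20}$. Every optimal solution has $L(z_2\bar z_1)=0$, hence $\eta_1=1/10$ and $\eta_2=1/4$. The greedy rule raises $d_2$ forever.
\end{example}

\section{Cumulative Mismatch Hierarchy}
\label{sec:main}
\subsection{The Rule}
\label{sec:rule}
Each clique accumulates credit in proportion to the mismatch around it. It moves to the next order once its credit covers the size of that order. This charging scheme is in the spirit of primal-dual covering algorithms~\cite{BE}. Start from $d_l=1$ and $c_l=0$ for all $l$, and repeat the following steps.
\begin{enumerate}
\item Compute any optimal solution $L$ of~\eqref{eq:relax}. If $\eta_l=0$ for all $l$, stop.
\item Let $\hat\eta_l:=\max\{\eta_k\mid C_k\cap C_l\neq\emptyset\}$. Add $t\hat\eta_l$ to every $c_l$, where $t>0$ is the smallest value for which some $c_l$ reaches $w_l(d_l+1)$.
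\item Increment $d_l$ for each $l$ such that $c_l=w_l(d_l+1)$.
\end{enumerate}
We call this the \emph{cumulative mismatch hierarchy}. On a clique tree, its output certifies itself. Indeed, when it stops, the phases of the vectors $u_l$ can be aligned along the tree, and this gives a feasible point of value $\rho(d)$.

\subsection{Comparison with an Arbitrary Certificate}
We first show that the mismatch, which involves only moments of order one, controls the higher moments linearly.

\begin{lemma}
\label{lem:dirac}
Let the problem be $\kappa$-bounded and let $L$ be feasible for~\eqref{eq:relax}. For every invariant monomial $m$ in $z_{C_l}$ of order $k\leqslant d_l$, we have $L(m)=m(u_l)+O(\eta_l)$, with a constant depending only on $\kappa$ and $k$.
\end{lemma}
\begin{proof}
Write $\eta:=\eta_l$ and $y:=\lambda_{\max}(Y_l)$. After a unitary change of coordinates, $z_{C_l}=(\zeta,t)$ with $\zeta\in\C$, and
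\[
u_l=(\sqrt y,0),\qquad L(|\zeta|^2)=y,\qquad L(\bar\zeta t_j)=0,\qquad L(\|t\|^2)=\eta .
\]
It suffices to treat monomials in these coordinates.

By the ball constraint, multiplying a monomial $\mu$ of degree less than $d_l$ by a variable or its conjugate does not increase $L(|\mu|^2)$. So for $\mu$ of degree at most $d_l$ we have $L(|\mu|^2)\leqslant1$, and $L(|\mu|^2)\leqslant\eta$ if $\mu$ has a factor $t_j$ or $\bar t_j$. Split the $2k$ factors of $m$ into two halves, $m=\bar\mu\nu$. For all $c\in\C$, the polynomial $|\mu+c\nu|^2$ is invariant and lies in $\Sigma_k(C_l)$. Hence $|L(m)|^2\leqslant L(|\mu|^2)L(|\nu|^2)$. It follows that $|L(m)|\leqslant1$, and that
\begin{equation}
\label{eq:two}
|L(m)|\leqslant\eta\quad\text{if $m$ has at least two factors among the $t_j,\bar t_j$.}
\end{equation}
In particular we may assume that $\eta$ is small.

Let $\alpha$ be the coefficient of $|\zeta|^2$ in $z^HA_lz$. From $L(a_l)=0$ we get $\alpha y=1+O(\eta)$. As $y\leqslant1$, this yields $\alpha\geqslant1/2$ and $1/\alpha=y+O(\eta)$. Let $m_r:=|\zeta|^{2r-2}\bar\zeta t_j$. For $r<k$, the equation $L(a_lm_r)=0$ and~\eqref{eq:two} give $\alpha L(m_{r+1})=L(m_r)+O(\eta)$. Since $L(m_1)=0$, we obtain $L(m_r)=O(\eta)$ for $r\leqslant k$. Then $L(a_l|\zeta|^{2r})=0$ gives $\alpha L(|\zeta|^{2r+2})=L(|\zeta|^{2r})+O(\eta)$, so $L(|\zeta|^{2k})=y^k+O(\eta)$. Up to conjugation, this covers all monomials.
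\end{proof}

A \emph{certificate of multi-order $d^*$ and margin $\tau$} is an identity
\begin{equation}
\label{eq:cert}
f-\fopt-\tau\Delta=\sum_{l=1}^pF_l,\qquad F_l\in Q_l(d_l^*).
\end{equation}

\begin{theorem}
\label{th:compete}
Let the problem be $\kappa$-bounded. Suppose that it has a certificate~\eqref{eq:cert} with $\tau>0$ and $\max_ld^*_l\leqslant\bar d$, whose multipliers at the lifted cliques have coefficients of modulus at most $\Lambda$. There is a constant $B$, depending only on $\kappa$ and $\bar d$, with the following properties.
\begin{enumerate}
\item For every multi-order $d$ and every optimal solution $L$ of~\eqref{eq:relax},
\begin{equation}
\label{eq:key}
\fopt-\rho(d)+\tau L(\Delta)\ \leqslant\ B\Lambda\sum_{l:\,d_l<d_l^*}\hat\eta_l .
\end{equation}
\item The cumulative mismatch hierarchy stops. Its last multi-order satisfies
\[
\cost(d)\leqslant\frac{\kappa^2B\Lambda}{\tau}\,\cost(d^*),
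\]
it solves at most $1+\cost(d)$ relaxations, and it ends with $\rho(d)=\fopt$ and $Y_l=z^*_{C_l}(z^*_{C_l})^H$ for all $l$.
\end{enumerate}
\end{theorem}
\begin{proof}
The certificate may contain monomials on which $L$ is undefined, so we first extend $L$. Let $m$ be an invariant monomial of order $r\in\{1,\dots,\bar d\}$ supported in some clique. Choose such a clique $C_k$, with $d_k\geqslant r$ if possible. If this is impossible, set $L(m):=m(u_k)$. In both cases $L(m)=m(u_k)+O(\eta_k)$, by Lemma~\ref{lem:dirac}.

Suppose that $m$ is also supported in $C_l$. It is a product of $r$ factors $z_i\bar z_j$. The values of such a factor at $u_k$ and at $u_l$ have modulus at most $1$, and they are within $\eta_k$ and $\eta_l$ of $L(z_i\bar z_j)$. Therefore
\begin{equation}
\label{eq:ext}
L(m)=m(u_l)+O(\hat\eta_l).
\end{equation}

Call $l$ \emph{deficient} if $d_l<d^*_l$. If $l$ is not deficient, then $L(F_l)\geqslant0$. Suppose that $l$ is deficient. For $i\in J_l$ we have $g_i(u_l)=L(g_i)+O(\eta_l)$, so $u_l$ satisfies these constraints up to $O(\eta_l)$. As $F_l\in Q_l(d_l^*)$, this gives $F_l(u_l)\geqslant-O(\Lambda\eta_l)$. By~\eqref{eq:ext}, $\Re L(F_l)\geqslant-B\Lambda\hat\eta_l$. Applying $\Re L$ to~\eqref{eq:cert} proves~\eqref{eq:key}.

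Combining~\eqref{eq:key} with~\eqref{eq:eff} and $\rho(d)\leqslant\fopt$, we find
\[
\sum_l\hat\eta_l\ \leqslant\ \kappa^2\sum_l\eta_l\ \leqslant\ \frac{\kappa^2B\Lambda}{\tau}\sum_{l\text{ deficient}}\hat\eta_l .
\]
So in each round, the total credit handed out is at most $\kappa^2B\Lambda/\tau$ times the credit given to deficient cliques. A clique that is deficient at the start of a round ends it with $c_l\leqslant w_l(d_l+1)\leqslant w_l(d_l^*)$. Over the whole run, cliques thus receive at most $\cost(d^*)$ while they are deficient. Hence at all times
\[
\cost(d)\leqslant\sum_lc_l\leqslant\frac{\kappa^2B\Lambda}{\tau}\cost(d^*).
\]
Each round increases $\cost(d)$ by at least $1$, so the procedure stops within the stated number of relaxations. At that point the right-hand side of~\eqref{eq:key} is zero, so $\rho(d)=\fopt$ and $L(\Delta_l)=0$ for all $l$. Thus $Y_l$ is a multiple of $z^*_{C_l}(z^*_{C_l})^H$, and the anchor forces the factor to be $1$.
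\end{proof}

\subsection{Cost on Well-Conditioned Problems}
It remains to show that a cheap certificate exists. The following hypothesis concerns the optimization problem alone and makes no reference to relaxations.

\begin{definition}
\label{def:cond}
Problem~\eqref{eq:qcqp} is \emph{$\kappa$-conditioned} if the following hold.
\begin{itemize}
\item[(C1)] It is $\kappa$-bounded and has a clique tree.
\item[(C2)] It has a minimizer $z^*$ with Lagrange multipliers $\lambda$ such that $1/\kappa\leqslant|z_k^*|\leqslant1/2$ for all $k$, $|\lambda_i|\leqslant\kappa$ for all $i$, and $\lambda_i+g_i(z^*)\geqslant1/\kappa$ for $i\in\mathcal I$.
\item[(C3)] Whenever $z\in\D^n$ and the real numbers $b_i$ satisfy $g_i(z)\geqslant b_i$ for $i\in\mathcal I$ and $g_i(z)=b_i$ for $i\in\mathcal E$,
\[
f(z)-\fopt\ \geqslant\ \sum_i(\lambda_ib_i-\kappa b_i^2)+\frac1\kappa\,\Delta(z).
\]
\end{itemize}
\end{definition}

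With $b=0$, (C3) is quadratic growth on the feasible set. For $b\neq0$, it adds that the optimal value falls at most quadratically below its linear prediction. This is Rockafellar's condition for exactness of the augmented Lagrangian~\cite{Roc}.

\begin{remark}
Consider a problem with a clique tree and a minimizer $z^*$, unique up to phase, with $0<|z_k^*|\leqslant1/2$. Suppose that it has Lagrange multipliers satisfying strict complementarity and second-order sufficiency modulo the direction $\ii z^*$. Then it is $\kappa$-conditioned for some $\kappa$. To see this, let $\psi_\kappa(z)$ be the minimum over $b$ of $f(z)-\fopt-\sum_i(\lambda_ib_i-\kappa b_i^2)$. Near the circle $\{e^{\ii\theta}z^*\}$ it equals $S+\kappa\sum_{i\text{ active}}g_i^2$, which grows quadratically away from the circle for large $\kappa$. Off the circle, $\psi_\kappa$ increases with $\kappa$ to a positive or infinite limit, and compactness gives (C3). So the content of Definition~\ref{def:cond} for a family of problems is that $\kappa$ stays bounded as $n$ grows.
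\end{remark}

\begin{theorem}
\label{th:main}
For every $\kappa$ there is a constant $B_\kappa$ with the following properties. Let~\eqref{eq:qcqp} satisfy~\eqref{eq:standing} and be $\kappa$-conditioned, and let $\iota:=\iota(1/\kappa)$.
\begin{enumerate}
\item There is a certificate of margin $1/(2\kappa)$ with at most $B_\kappa\iota$ lifted cliques. Its orders and the coefficients of its multipliers are bounded by $B_\kappa$.
\item The cumulative mismatch hierarchy finds $\fopt$, and $z^*$ up to phase, by solving at most $1+B_\kappa\iota$ relaxations, each with $\cost(d)\leqslant B_\kappa\iota$.
\item At every multi-order $d$, every optimal solution satisfies
\[
\fopt-\rho(d)+\sum_l\eta_l\ \leqslant\ B_\kappa\,\iota\,\max_l\eta_l .
\]
\item Suppose that the distinct active constraints have independent gradients at $z^*$. Then every multi-order that is exact with margin $1/\kappa$ lifts at least $\iota/\kappa$ cliques, and every exact multi-order lifts at least $\iota(0)/\kappa$ cliques.
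\end{enumerate}
\end{theorem}

Under the hypothesis of Point~4, the rule is therefore within a constant factor of the cheapest multi-order that is exact with margin $1/\kappa$. If $\iota=\iota(0)$, it is within a constant factor of the cheapest exact one. The next example shows that the hypotheses allow arbitrarily large $n$ and $\iota$, and that Points~1 and~2 are false with $\iota(0)$ in place of $\iota$.

\begin{example}
\label{ex:chain}
Let $C_l=\{l,l+1,l+2\}$ for $l\leqslant n-2$. Put $e_k:=|z_{k+1}-z_k|^2$ and $x_k:=\Im(z_{k+1}\bar z_k)$. The group $J_l$ consists of the ball constraint and
\[
|z_k|^2=1/4\ \ (k\in C_l),\qquad \Re(z_{k+1}\bar z_k)\geqslant0\ \ (k=l,l+1),\qquad x_{l+1}=2x_l .
\]
Let $v(z)$ be the sum of the squared constraint violations. Projecting each $z_k$ on the circle of radius $1/2$ shows that $\sum_ke_k=O(\sum_kx_k^2+v)$ on $\D^n$. The recursion $x_l=x_{l+1}/2$ is contracting, so $\sum_kx_k^2=O(x_{n-1}^2+v)$. Also $x_{n-1}^2\leqslant e_{n-1}$. Hence $\sum_ke_k\leqslant B(e_{n-1}+v)$ for an absolute constant $B\geqslant1$. Take
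\[
f:=2Be_{n-1}+\sum_{k\leqslant n-2}\beta_ke_k,\qquad|\beta_k|\leqslant1,
\]
with $z^*=(1/2,\dots,1/2)$ and $\lambda=0$. Then $f+2Bv\geqslant\sum_ke_k\geqslant\Delta/2$. So all these problems are $\kappa$-conditioned for one absolute constant $\kappa>2$. Their active gradients are independent.

If all $\beta_k=\pm1$, then $\iota=\iota(0)$ is the number of negative $\beta_k$. The cost of the rule and the least cost of an exact multi-order are both proportional to this number.

If $\beta=(-1,0,\dots,0)$, then $\iota(0)=1$, yet every clique must be lifted. Indeed, suppose that $d_l=1$. Consider two points near $z^*$ with $|z_k|=1/2$, where $x_k=\pm\varepsilon2^k$ for $k\leqslant l$ and $x_k=0$ for $k>l$. They violate only $x_{l+1}=2x_l$, which holds on average. Their average is feasible for~\eqref{eq:relax} and has a negative value.
\end{example}

We prove Point~1 in three stages. First, we confine the non-convexity of the Lagrangian to $O(\iota)$ cliques. Second, we split an augmented Lagrangian into nonnegative polynomials on the cliques. Third, we interpolate between the two decompositions.

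From here on, including in the appendices, the problem is $\kappa$-conditioned and $\tau:=1/(2\kappa)$. A \emph{constant} is a positive number that depends only on $\kappa$, and the symbols $O(\cdot)$ and $\asymp$ refer to such constants. A matrix is \emph{bounded} if its entries are $O(1)$. A polynomial is \emph{bounded} if its degree and coefficients are $O(1)$. We root the clique tree. For a clique $l$ other than the root, $U_l$ denotes the intersection of $C_l$ with its parent, and $\mathcal T_l$ the subtree formed by $l$ and its descendants. Sums $\sum_{k\to l}$ run over the children of $l$, of which there are at most $\kappa^2$.

\subsection{Locating the Negative Eigenvalues}
We count eigenvalues by packing disjoint regions that each carry a negative direction, as in the Fefferman--Phong estimates for Schr\"odinger operators~\cite{Fef}.

\begin{lemma}
\label{lem:index}
There are bounded Hermitian matrices $S_l$ supported on $C_l$, and a set $\mathcal D$ of at most $\kappa^2\iota$ cliques, such that
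\[
S=\sum_lS_l,\qquad S_lz^*=0\ \text{ for all }l,\qquad S_l\succcurlyeq\tfrac32\tau\Delta_l\ \text{ for }l\notin\mathcal D .
\]
\end{lemma}
\begin{proof}
\emph{A first decomposition.} Write $S=\sum_lT_l$ with $T_l$ bounded, Hermitian and supported on $C_l$. For $l$ other than the root, let
\[
v:=\sum_{k\in\mathcal T_l}T_kz^*=-\sum_{k\notin\mathcal T_l}T_kz^* .
\]
The two expressions show that $v$ is supported on $U_l$. It is bounded because each variable lies in at most $\kappa$ cliques. With $u:=z^*_{U_l}$, the number $u^Hv$ is real. So
\[
M_l:=\frac{vu^H+uv^H}{\|u\|^2}-\frac{(u^Hv)\,uu^H}{\|u\|^4}
\]
is bounded, Hermitian, supported on $U_l$, and maps $z^*$ to $v$. Set $M_l:=0$ at the root. The matrices $S_l^0:=T_l+\sum_{k\to l}M_k-M_l$ are bounded, add up to $S$, and annihilate $z^*$.

The sesquilinear form of $S_l^0-2\tau\Delta_l$ is therefore $O(\Delta_l(x)^{1/2}\Delta_l(e)^{1/2})$ at any pair $(x,e)$. By Young's inequality, there is a constant $B$ such that
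\begin{equation}
\label{eq:young}
(S_l^0-2\tau\Delta_l)(x+e)\leqslant(S_l^0-\tfrac32\tau\Delta_l)(x)+B\Delta_l(e),\qquad x,e\in\C^n .
\end{equation}

\emph{Bad subtrees.} For a connected set $P$ of cliques, let $\partial P$ consist of the elements of $P$ adjacent to a clique outside $P$. Define
\[
\Phi_P:=\sum_{l\in P}(S_l^0-\tfrac32\tau\Delta_l)+B\kappa^4\sum_{l\in\partial P}\Delta_l .
\]
Call $P$ \emph{bad} if $\Phi_P$ is not positive semidefinite. We claim that if $P_1,\dots,P_r$ are disjoint and bad, then $r\leqslant\iota$.

Choose $x^j$, defined on the variables of $P_j$, with $\Phi_{P_j}(x^j)<0$. We extend it to $\C^n$. Each component of the complement of $P_j$ is attached to some $k\in\partial P_j$. On the variables of this component that are not yet assigned, set $x^j:=cz^*$, where $c$ attains the minimum defining $\Delta_k(x^j)$. For $l$ in this component, $\Delta_l(x^j)\leqslant\Delta_k(x^j)$, and $\Delta_l(x^j)=0$ unless $C_l$ meets $C_k$. Hence
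\begin{equation}
\label{eq:out}
\sum_{l\notin P_j}\Delta_l(x^j)\leqslant\kappa^2\sum_{k\in\partial P_j}\Delta_k(x^j).
\end{equation}
Moreover, for each $l$, at most $\kappa^2$ indices $j$ have $\Delta_l(x^j)\neq0$.

Let $\xi\in\C^r\setminus\{0\}$. At clique $l$, apply~\eqref{eq:young} with $x:=\xi_jx^j$ if $l\in P_j$, and $x:=0$ if $l$ lies in no $P_j$, and with $e:=\sum_{j:\,l\notin P_j}\xi_jx^j$. By Cauchy--Schwarz,
\[
\Delta_l(e)\leqslant\kappa^2\sum_{j:\,l\notin P_j}|\xi_j|^2\Delta_l(x^j).
\]
Summing over $l$ and using~\eqref{eq:out}, we get
\[
(S-2\tau\Delta)\Big(\sum_j\xi_jx^j\Big)\leqslant\sum_j|\xi_j|^2\,\Phi_{P_j}(x^j)<0 .
\]
So $S-2\tau\Delta$ is negative definite on a space of dimension $r$, which proves the claim.

\emph{Removing the bad subtrees.} Select a bad subtree whose top vertex is as deep as possible. Every bad subtree that meets it contains this vertex. Put the vertex in a set $\mathcal D_0$, discard the bad subtrees that contain it, and repeat. The selected subtrees are disjoint, so $|\mathcal D_0|\leqslant\iota$.

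Let $P$ be a component of the complement of $\mathcal D_0$. It is not bad, so $\Phi_P\succcurlyeq0$. We use the following theorem~\cite{AHMR}: a positive semidefinite matrix that is a sum of matrices supported on the cliques of a clique tree is a sum of positive semidefinite matrices supported on those cliques. Thus $\Phi_P=\sum_{l\in P}\Pi_l$ with $\Pi_l\succcurlyeq0$. Each $\Pi_l$ is bounded, as its diagonal is dominated by that of $\Phi_P$. It annihilates $z^*$ because $\Phi_P(z^*)=0$.

For $l\in P$, let $S_l:=\Pi_l+\frac32\tau\Delta_l$, minus $B\kappa^4\Delta_l$ if $l\in\partial P$. For $l\in\mathcal D_0$, let $S_l:=S_l^0$. The lemma holds with $\mathcal D$ consisting of $\mathcal D_0$ and its neighbors in the tree.
\end{proof}

\subsection{Construction of the Certificate}
For a nonempty subset $C$ of a clique, define the bounded invariant polynomial
\[
R_C(z):=\min_{c\in\C}\|z_C-cz_C^*\|^2+\big(\|z_C\|^2-\|z_C^*\|^2\big)^2,
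\]
and write $R_l:=R_{C_l}$. On the polydisc,
\begin{equation}
\label{eq:R}
R_C(z)\asymp\min_\theta\|z_C-e^{\ii\theta}z_C^*\|^2,\qquad R_l\asymp\Delta_l+a_l^2 .
\end{equation}
Indeed, write $z_C=cz_C^*+t$ with $t$ orthogonal to $z_C^*$. For $C=C_l$ we have $a_l=1-|c|^2+O(\|t\|)$. So all the quantities in~\eqref{eq:R} are comparable to $(|c|-1)^2+\|t\|^2$. In particular, $R_U=O(R_C)$ if $U\subset C$. Fix a constant $\gamma$ such that
\begin{equation}
\label{eq:gamma}
\tfrac12\tau\Delta_l+a_l^2\geqslant4\gamma R_l\quad\text{on }\D^{C_l}\text{ for all }l .
\end{equation}
The next three lemmas are proved in Appendices~\ref{app:penalty}, \ref{app:split} and~\ref{app:local}.

\begin{lemma}
\label{lem:penalty}
There are bounded real univariate polynomials $s_i$, which are squares for $i\in\mathcal I$, such that the polynomials $\pi_l:=\sum_{i\in J_l}(\lambda_i-s_i(g_i))\,g_i$ satisfy, on $\D^n$,
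\[
\pi_l=O(R_l),\qquad S-\tau\Delta+\sum_l\pi_l\geqslant3\gamma\sum_lR_l .
\]
\end{lemma}

\begin{lemma}
\label{lem:split}
Let $G_l\in\mathcal P(C_l)$ be bounded polynomials with $G_l=O(R_l)$ and $\sum_lG_l\geqslant3\gamma\sum_lR_l$ on $\D^n$. There are bounded polynomials $m_l\in\mathcal P(U_l)$, with $m_l=0$ at the root, such that on the polydisc
\[
m_l=O(R_{U_l}),\qquad G_l+\sum_{k\to l}m_k-m_l\geqslant\gamma R_l .
\]
\end{lemma}

\begin{lemma}
\label{lem:local}
Let $F\in\mathcal P(C_l)$ be bounded, with $F(z^*)=0$ and $F\geqslant\frac12\gamma R_l$ on $\D^{C_l}$. Then $F=\sigma_0+\sigma_1(1-\|z_{C_l}\|^2)$ for bounded invariant sums of squares $\sigma_0,\sigma_1$ in the variables of $C_l$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $S_l$ and $\mathcal D$ from Lemma~\ref{lem:index}, and $\pi_l$ from Lemma~\ref{lem:penalty}. Since $S_lz^*=0$, we have $S_l=O(\Delta_l)$. So Lemma~\ref{lem:split} applies to $G_l:=S_l-\tau\Delta_l+\pi_l$. Together with~\eqref{eq:gamma}, it gives two families of inequalities on the polydisc:
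\begin{align*}
X_l&:=S_l-\tau\Delta_l+\pi_l+\sum_{k\to l}m_k-m_l\ \geqslant\ \gamma R_l&&\text{for all }l,\\
Z_l&:=S_l-\tau\Delta_l+a_l^2\ \geqslant\ \gamma R_l&&\text{for }l\notin\mathcal D .
\end{align*}
We use the first family near $\mathcal D$ and pass slowly to the second. Let $r$ be a large constant and set
\[
\chi_l:=\max\{0,\,1-\operatorname{dist}(l,\mathcal D)/r\},
\]
where distances are taken in the tree and $\chi_l:=0$ if $\mathcal D=\emptyset$. Let $\chi_l'$ be the smaller of the values of $\chi$ at $l$ and at its parent, with $\chi'_l:=\chi_l$ at the root. Define
\[
F_l:=S_l-\tau\Delta_l+\sum_{i\in J_l}\lambda_ig_i+\sum_{k\to l}\chi_k'm_k-\chi_l'm_l .
\]
The terms $m_l$ cancel in the sum over $l$. By~\eqref{eq:lagr}, $\sum_lF_l=f-\fopt-\tau\Delta$.

If $\chi_l=0$, the terms $m_k$ and $m_l$ drop out and $S_l-\tau\Delta_l\succcurlyeq0$. Hence $F_l\in Q_l(1)$.

If $\chi_l>0$, the definition of $\pi_l$ gives
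\[
F_l=F_l^0+\sum_{i\in J_l}\big((1-\chi_l)\lambda_i+\chi_ls_i(g_i)\big)g_i-(1-\chi_l)a_l^2,
\]
where
\[
F_l^0:=\chi_lX_l+(1-\chi_l)Z_l+\sum_{k\to l}(\chi_k'-\chi_l)m_k-(\chi_l'-\chi_l)m_l .
\]
The first two terms of $F_l^0$ add up to at least $\gamma R_l$, because $\chi_l=1$ on $\mathcal D$. The remaining terms are $O(R_l/r)$. Fix the constant $r$ so that $F_l^0\geqslant\frac12\gamma R_l$. Since $F_l^0(z^*)=0$, Lemma~\ref{lem:local} applies to $F^0_l$. For $i\in\mathcal I$, the factor of $g_i$ displayed above is an invariant sum of squares, and the last term of $F_l$ is a multiple of the anchor. Thus $F_l\in Q_l(d_l^*)$ with $d_l^*=O(1)$ and bounded multipliers.

The tree has bounded degree, so $O(|\mathcal D|)=O(\iota)$ cliques have $\chi_l>0$. This proves Point~1 and shows that $\cost(d^*)=O(\iota)$. Point~2 follows from Theorem~\ref{th:compete}. Point~3 follows from~\eqref{eq:key} and~\eqref{eq:eff}, as at most $O(\iota)$ cliques are deficient. Point~4 follows from Proposition~\ref{prop:lower} and $|C_l|\leqslant\kappa$.
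\end{proof}

\subsection{Hermitian Squares}
The complex hierarchy of~\cite{JM} restricts $\Sigma_k(C)$ to sums of squared moduli of holomorphic polynomials. This restriction is harmless when all moduli are fixed, as in angular synchronization.

\begin{corollary}
\label{cor:complex}
Suppose that each $J_l$ contains the equations $|z_k|^2=|z_k^*|^2$ for all $k\in C_l$. Then Theorem~\ref{th:main} also holds for the complex hierarchy.
\end{corollary}
\begin{proof}
Put $x_k:=z_k/|z^*_k|$. Let $q(x,\bar x)$ have degree at most $k$ in the variables of $C_l$. Modulo the equations $|x_j|^2=1$, the polynomial $|q|^2$ is the squared modulus of $q(x,1/x)\prod_{j\in C_l}x_j^k$, which is holomorphic of degree at most $(\kappa+1)k$. After averaging over the phase, the certificate of Point~1 becomes a complex certificate with the same lifted cliques, bounded orders and bounded multipliers.

The only other use of real squares is in Lemma~\ref{lem:dirac}. We reprove that lemma by induction on the order, the case of order one being clear. Write $m=m'x_i\bar x_j$ with $m'=\bar x^\alpha x^\beta$. Under $L$, the Gram matrix of $x^\alpha x_j$, $x^\beta x_j$, $x^\beta x_i$ is positive semidefinite with unit diagonal. Hence
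\[
|L(m)-L(m')L(x_i\bar x_j)|^2\leqslant\big(1-|L(m')|^2\big)\big(1-|L(x_i\bar x_j)|^2\big).
\]
At the point $u_l$ we have $|x_k|^2=1+O(\eta_l)$. By the induction hypothesis, both factors on the right are therefore $O(\eta_l)$, and $L(m)=m(u_l)+O(\eta_l)$.
\end{proof}

\section{Application to Electric Power Systems}
\label{sec:opf}
In optimal power flow, $z_k$ is the voltage at bus $k$. Active and reactive injections, squared voltage magnitudes and squared line currents are Hermitian forms, each involving only one bus and its neighbors. Minimizing losses or a linear generation cost under limits on these quantities is thus an instance of~\eqref{eq:qcqp}. Quadratic generation costs and apparent power limits are quartic in $z$, and we do not cover them. The structural hypotheses follow from simple properties of the network.

\begin{proposition}
\label{prop:opf}
Consider a connected network whose degrees, treewidth and numerical data, including the upper voltage limits, are bounded by $w$. Assume that each bus is within distance $w$ of a bus that has no generator and a demand of modulus at least $1/w$. After scaling the voltages and adding redundant constraints, one can choose cliques such that~\eqref{eq:standing} and \textup{(C1)} hold, with $\kappa$ depending only on $w$.
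\end{proposition}
\begin{proof}
A graph of bounded degree and treewidth has a tree decomposition of bounded width in which each vertex lies in at most two bags~\cite{BoE}. We may take the bags nonempty. Adjacent bags then intersect, since the network is connected. Let $C_l$ consist of the buses within distance $w+1$ of the $l$th bag. A bus lies in $C_l$ exactly when that bag meets a given ball of the network. Balls are connected and have bounded size, so we obtain a clique tree with bounded size and overlap.

Assign the constraints of each bus, and of its lines, to a clique whose bag contains the bus. Every clique contains a bus as in the statement, together with its neighbors. The active or the reactive power balance at that bus has a right-hand side of modulus at least $1/(2w)$, and we add it to $J_l$ as the anchor. Finally, scale the voltages so that $\|z_{C_l}\|\leqslant1/2$ on the feasible set, and add the ball constraints.
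\end{proof}

Conditions (C2) and (C3) remain assumptions on the operating point. In (C3), the vector $b$ describes changes in demands and limits, and $\lambda$ contains the nodal prices. The form $\Delta$ detects only changes in the ratios of voltages within a clique. No reference bus is involved, and no growth is required in the absolute angles, which may drift across a large network.

Under these assumptions, Theorem~\ref{th:main} implies three phenomena of the kind reported in~\cite{MH,JM,JM18}. The gap of the Shor relaxation is $O(\iota)$, however large the network. Only $O(\iota/\varepsilon)$ cliques have a mismatch above $\varepsilon$ times the largest one. Finally, $O(\iota)$ increments guided by the mismatch close the gap. We have not estimated $\kappa$ for the test cases in those papers, and the theorem does not predict that order two suffices for them.

\section{Conclusion}
\label{sec:conclusion}
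For well-conditioned Hermitian quadratic problems on a tree of bounded, anchored cliques, the cost of closing the Shor gap is bounded in terms of the index of the Lagrangian with a margin, independently of the size of the network. Accumulating the mismatch achieves this bound without any knowledge of the minimizer, the index or the conditioning. When the active gradients are independent, no multi-order that is exact with the same margin is cheaper by more than a constant factor. Our constants come from compactness arguments and from the volume of balls in the clique tree. For cliques of fixed size and trees of polynomial growth, can they be made polynomial in the conditioning?

\appendix
\section{Polynomial Multipliers}
\label{app:penalty}
We prove Lemma~\ref{lem:penalty}, using multipliers of a type found in~\cite{Sch}. Let $T$ be a constant bounding every $|g_i|$ on $\D^n$, and let $N\geqslant2\kappa^2T$ be an integer. With $t_i:=g_i(z^*)$, define
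\[
s_i(t):=\begin{cases}
\lambda_i-(\kappa+1)t,&i\in\mathcal E,\\
\lambda_i(1-t/T)^{2N},&i\in\mathcal I,\ t_i=0,\\
\kappa^2(t-t_i)^2(1-t/T)^{2N},&i\in\mathcal I,\ t_i>0 .
\end{cases}
\]
In each case $(\lambda_i-s_i(t))t$ is divisible by $(t-t_i)^2$. For $i\in J_l$, we have $(g_i-t_i)^2=O(R_l)$ by~\eqref{eq:R}. Hence $\pi_l=O(R_l)$ once $N$ is a constant.

Fix $z\in\D^n$. For each $i$, write $t:=g_i(z)$ and choose $b_i$ as follows.

\emph{Equalities.} With $b_i:=t$, we have $ts_i(t)=\lambda_ib_i-\kappa b_i^2-t^2$.

\emph{Active inequalities.} Here $\lambda_i\geqslant1/\kappa$, so $2N\lambda_i/T\geqslant4\kappa$. If $t\leqslant0$, Bernoulli's inequality gives $s_i(t)\geqslant\lambda_i-\kappa t$. Thus $ts_i(t)\leqslant\lambda_ib_i-\kappa b_i^2$ with $b_i:=t$. If $t>0$, take $b_i:=\lambda_it/(\lambda_i+2\kappa t)\leqslant t$. From $(1-t/T)^{2N}\leqslant(1+2Nt/T)^{-1}$ we get
\[
ts_i(t)\leqslant\frac{\lambda_i^2t}{\lambda_i+4\kappa t}\leqslant\frac{\lambda_i^2t(\lambda_i+\kappa t)}{(\lambda_i+2\kappa t)^2}=\lambda_ib_i-\kappa b_i^2 .
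\]

\emph{Inactive inequalities.} Here $\lambda_i=0$ and $t_i\geqslant1/\kappa$. If $t\leqslant0$, then $s_i(t)\geqslant\kappa|t|$, so $ts_i(t)\leqslant-\kappa b_i^2$ with $b_i:=t$. If $t>0$, take $b_i:=0$ and note that $ts_i(t)\leqslant\kappa^2T(t-t_i)^2/(2N)$.

Summing these bounds and using~\eqref{eq:lagr} and (C3), we obtain
\[
S+\sum_l\pi_l=f-\fopt-\sum_is_i(g_i)g_i\ \geqslant\ 2\tau\Delta+\sum_la_l^2-O(1/N)\sum_lR_l .
\]
By~\eqref{eq:gamma}, the lemma holds for a large enough constant $N$.\qed

\section{Splitting Along the Tree}
\label{app:split}
We prove Lemma~\ref{lem:split}. As in~\cite{GNS,KMR}, we approximate the value functions of dynamic programming by polynomials. Here the error must vanish to second order at $z^*$, uniformly in the size of the tree.

Put $G_k':=G_k-2\gamma R_k$, so that $\sum_kG_k'\geqslant\gamma\sum_kR_k$. Fix $l$ other than the root, and write $U:=U_l$ and $\Gamma:=\sum_{k\in\mathcal T_l}G_k'$. For $z_U\in\D^U$, let $V_l(z_U)$ be the minimum of $\Gamma$ as its other variables range over $\D$. Set $V_l:=0$ at the root. The clique tree property gives
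\begin{equation}
\label{eq:bellman}
G_l'+\sum_{k\to l}V_k-V_l\geqslant0\quad\text{on }\D^{C_l}\text{ for all }l .
\end{equation}
The function $V_l$ is phase-invariant. Its Lipschitz constant is $O(1)$, because at most $\kappa^2$ terms of $\Gamma$ involve $z_U$.

\emph{Step 1: size of the minimizers.} Let $e^{\ii\theta}z_U^*$ be a closest point to $z_U$ of this form. Assign the values $e^{\ii\theta}z^*$ to the variables outside the subtree. Among the cliques outside $\mathcal T_l$, only those meeting $U$ can then have $R_k\neq0$, and for them $R_k=O(R_U)$. Therefore
\begin{equation}
\label{eq:coercive}
\Gamma\geqslant\gamma\sum_{k\in\mathcal T_l}R_k-O(R_U).
\end{equation}
Assigning these values to the free variables inside the subtree shows in the same way that $V_l\leqslant O(R_U)$. So $V_l=O(R_U)$, and every minimizer satisfies $\sum_{k\in\mathcal T_l}R_k=O(R_U)$.

\emph{Step 2: the quadratic model.} Write $z_j=z_j^*e^{\zeta_j}$ and let $\omega_C(\zeta):=\min_{\theta\in\R}\|\zeta_C-\ii\theta\mathbf 1\|^2$. If $\omega_C$ is below a small constant, then $z_C\in\D^C$ and $R_C\asymp\omega_C$. By invariance and Taylor's formula, $G'_k=G_k^{(2)}(\zeta)+O(\omega_{C_k}^{3/2})$ in this range, where $G_k^{(2)}$ is a real quadratic form that is $O(\omega_{C_k})$. Let
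\[
\Gamma^{(2)}:=\sum_{k\in\mathcal T_l}G_k^{(2)},\qquad\Omega:=\sum_{k\in\mathcal T_l}\omega_{C_k}.
\]
Since $\sum_k\omega_{C_k}^{3/2}\leqslant\Omega^{3/2}$, we have
\begin{equation}
\label{eq:taylor}
\Gamma=\Gamma^{(2)}+O(\Omega^{3/2})\quad\text{when $\Omega$ is below a small constant.}
\end{equation}
Applying~\eqref{eq:coercive} to $\varepsilon\zeta$ and letting $\varepsilon\to0$ gives $\Gamma^{(2)}\geqslant c\,\Omega-O(\omega_U)$ for a constant $c$. The form $\Omega$ is positive definite on $\{\zeta_U=0\}$, because adjacent cliques intersect. So the minimum $\hat q(\zeta_U)$ of $\Gamma^{(2)}$ over the other variables is attained, and it is a real quadratic form. As in Step~1, $\hat q=O(\omega_U)$, and the minimizer satisfies $\Omega=O(\omega_U)$.

\emph{Step 3: comparison.} Suppose that $R_U(z_U)$ is below a small constant, and choose $\zeta_U$ with $\omega_U\asymp R_U$. Inserting the minimizer of $\Gamma^{(2)}$ in~\eqref{eq:taylor} gives $V_l\leqslant\hat q+O(\omega_U^{3/2})$.

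Conversely, take a minimizer of $\Gamma$. By Step~1, every $R_k$ is small. Going down the tree, choose logarithms on each clique with $\omega_{C_k}\asymp R_k$, agreeing with the previous choice at one variable of $U_k$. They then agree on all of $U_k$, since the differences are small and lie in $2\pi\ii\mathbb Z$. This gives $\Omega=O(\omega_U)$, and~\eqref{eq:taylor} yields $V_l\geqslant\hat q-O(\omega_U^{3/2})$.

To turn $\hat q$ into a polynomial, fix $j\in U$ and put $x_k:=z_k/z_k^*$. For $k\in U$,
\[
x_k\bar x_j-\tfrac12(1+|x_j|^2)=\zeta_k-\ii\Im\zeta_j+O(\omega_U).
\]
Substitute the left-hand sides in $\hat q$, which is unchanged by $\zeta\mapsto\zeta+\ii\theta\mathbf1$. We obtain a bounded $q\in\mathcal P_2(U)$ such that
\[
V_l-q=O(R_U^{3/2}).
\]
This holds where $R_U$ is small, and hence on all of $\D^U$, since $V_l$ and $q$ are $O(1)$.

\emph{Step 4: approximation.} Let $\varphi:=(V_l-q)/R_U$, extended by $0$ where $R_U=0$. We have $\varphi=O(R_U^{1/2})$. On $\{R_U\geqslant\delta\}$, it is Lipschitz with a constant depending only on $\kappa$ and $\delta$. So the functions $\varphi$ arising from all $\kappa$-conditioned problems form a bounded equicontinuous family, in each of finitely many dimensions.

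Let $\varepsilon>0$. By the theorems of Arzel\`a--Ascoli and Stone--Weierstrass, each $\varphi$ is within $\varepsilon$ of a polynomial from a finite list that depends only on $\kappa$ and $\varepsilon$. Let $\tilde\varphi$ be the average of this polynomial over the phase, and set $m_l:=q+R_U\tilde\varphi$. Then $|m_l-V_l|\leqslant\varepsilon R_U$. For a small enough constant $\varepsilon$, replacing each $V$ by $m$ in~\eqref{eq:bellman} changes the left-hand side by at most $\gamma R_l$. This proves the lemma.\qed

\section{Certificate on One Clique}
\label{app:local}
We prove Lemma~\ref{lem:local} by writing $F$ as a quadratic form whose matrix is polynomial and positive definite, an approach also taken in~\cite{Hua}. Fix $j\in C_l$ and let
\[
\xi:=|z_j|^2-|z_j^*|^2,\qquad t_k:=z_k-z_jz_k^*/z_j^*\quad(k\in C_l\setminus\{j\}),\qquad x:=(\xi,\Re t,\Im t).
\]
The polynomial map $x$ vanishes exactly on the circle $\mathcal O:=\{e^{\ii\theta}z^*_{C_l}\}$ and is a submersion there. On $\D^{C_l}$, its norm is comparable to the distance to $\mathcal O$. By~\eqref{eq:R}, $F\geqslant c\|x\|^2$ for a constant $c$.

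Since $F$ is invariant, it has the form
\[
F=p_0(|z_j|^2)+\Re\sum_kp_k(|z_j|^2)\,\bar z_jt_k+(\text{terms with at least two factors among the }t_k,\bar t_k).
\]
Both $F$ and its gradient vanish at $z^*$, which is interior to the polydisc. So $p_0(|z_j|^2)$ is divisible by $\xi^2$, and $p_k(|z_j|^2)$ is divisible by $\xi$. Hence $F=x^TM_0(z)x$, where $M_0$ is a real symmetric matrix whose entries are bounded polynomials.

As $x$ is a submersion, $M_0\succcurlyeq cI$ on $\mathcal O$. So there is a constant $\delta$ such that $M_0\succcurlyeq\frac c2I$ at the points of $\D^{C_l}$ where $\|x\|\leqslant\delta$. For $K>0$, let
\[
M:=M_0+K(\|x\|^2I-xx^T).
\]
Then $F=x^TMx$ and $M\succcurlyeq M_0$. At a point where $\|x\|\geqslant\delta$, write a vector as $v=\alpha x/\|x\|+v'$ with $v'\perp x$. We get
\[
v^TMv\geqslant c\alpha^2-O(|\alpha|\,\|v'\|)+(K\delta^2-O(1))\|v'\|^2 .
\]
For a large constant $K$, it follows that $M\succcurlyeq\frac c2I$ on $\D^{C_l}$, and in particular on the unit ball.

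By the theorem of Scherer and Hol~\cite{SH}, a real symmetric polynomial matrix that is positive definite on the unit ball equals $W_0+(1-\|z\|^2)W_1$, where each $W_i$ is a sum of matrices $P^TP$ with $P$ polynomial. We need this with uniform bounds. In the finite-dimensional space of symmetric polynomial matrices of given size and degree, those that are positive definite on the ball form an open convex set. All our matrices $M$ lie in a compact subset of it that depends only on $\kappa$. This subset is contained in the convex hull of finitely many elements of the open set. Taking convex combinations of their representations gives $W_0$ and $W_1$ whose entries are bounded polynomials.

Finally, let $\sigma_i$ be the average of $x^TW_ix$ over the phase. It is a bounded invariant sum of squares. Since $F$ and the ball constraint are invariant, $F=\sigma_0+\sigma_1(1-\|z_{C_l}\|^2)$.\qed

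\end{document}
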